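# PREDETERMINED STEPSIZES GLOBALIZE AND ACCELERATE THE NEWTON METHOD FOR GENERIC COMPLEX POLYNOMIAL SYSTEMS OF DEGREE AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Stepsizes in the Newton method are normally adapted to the problem. A linesearch shortens them for the sake of global convergence, and overrelaxation lengthens them once convergence to a critical solution has been detected. We show that for generic square systems of complex polynomials of a common degree $d\ge3$, no adaptation is needed. There is one sequence of complex stepsizes, the same for all dimensions and degrees, with which the Newton method converges R-superlinearly to a solution of almost every such system, from almost every starting point. The same holds for almost every such system possessing a solution of corank one. The sequence is a random modification of the cycle $1,1,2$. For an arbitrary square complex polynomial system whose Jacobian determinant is not identically zero, we also give a randomized nonmonotone linesearch along Newton directions. It drives the residual to zero with probability one from every starting point outside a hypersurface.

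**Key words:** Newton method; polynomial system; critical solution; global convergence; superlinear convergence; overrelaxation; random stepsize; linesearch.

**AMS subject classifications:** 65H10, 65H20, 37H12.

## 1 Introduction

Consider a square system of equations

$$\Phi(u)=0, \tag{1.1}$$

and the Newton method with stepsizes $\alpha_k$:

$$u^{k+1}=u^k+\alpha_kv(u^k),\qquad v(u)=-(\Phi'(u))^{-1}\Phi(u). \tag{1.2}$$

Singularity of the Jacobian creates two different difficulties for this iteration, and the stepsize is used against both.

The first difficulty is global. Even with linesearch, the iterates may converge to a point where $\Phi'$ is singular but $\Phi$ does not vanish [15]. The second is local, and concerns critical solutions, those at which the Lipschitzian error bound fails [11]. Every isolated singular solution is critical. Under a 2-regularity assumption, full Newton steps converge to such a solution from a large domain, but only linearly, with ratio $1/2$ [8]. Under further assumptions, doubling some of the steps restores fast local convergence [2, 9].

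Fischer, Izmailov and Solodov [4] combine the two remedies, building on their result on acceptance of the unit stepsize [5]. Their algorithm uses Armijo linesearch with a gradient safeguard, and in general its accumulation points are only known to be stationary for the squared residual. Overrelaxation is switched on by tests meant to recognize the linear convergence pattern. As these tests can err, the authors consider a complete justification of the combined method to be hardly attainable.

We ask whether any tests are needed. Can stepsizes fixed before the problem is known provide both convergence to a solution and a superlinear rate, whether or not that solution is critical? We prove that they can, for generic complex polynomial systems of degree $d\ge3$, and also for generic systems of this kind among those with a singular solution (Theorem 3.1 and Corollary 3.1). We start from the cycle $1,1,2$ of Griewank's three-step overrelaxation [9], and interrupt it with an arbitrarily small probability. The method uses no merit function, no safeguard direction and no bound on the step length.

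The global part of the question belongs to the theory of generally convergent algorithms, initiated by Smale [17]. McMullen [14] proved that no stationary complex rational iteration is generally convergent for univariate polynomials of degree at least four. Shub and Smale [16] showed that generally convergent iterations exist when complex conjugation is allowed. For a recent negative result on a classical root finder, see [7].

The closest earlier work is that of Sumi [18]. He proved that for polynomials in one variable, (1.2) converges to a root almost surely when the $\alpha_k$ are independent complex random numbers with a suitable distribution. We take the idea of random complex stepsizes from that paper, and the idea of following Newton paths from Hirsch and Smale [10]. Random stepsizes have also been used to accelerate gradient descent [1]. We know of no earlier extension of Sumi's theorem to systems, with any rate. The main obstacle is that for several unknowns the singular set of the Jacobian is an unbounded hypersurface. An iterate thrown far away from one part of it can land near another part, and be thrown farther still.

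Known superlinear methods for singular solutions, such as deflation [13] and the recent corank-one endgame [12], cover more degenerate solutions than our Theorem 3.1. However, they are local, and they modify or augment the Newton system.

Our second result dispenses with genericity, at the price of a linesearch. For every polynomial system with $\det\Phi'\not\equiv0$, nonisolated solutions included, a randomized choice of complex $\alpha_k$ gives $\Phi(u^k)\to0$ almost surely, from every starting point outside a hypersurface (Theorem 4.1). In contrast to [4, Theorem 3.1], this requires no gradient steps, no test on the size of $v(u^k)$, and no convergent subsequence.

All results concern complex unknowns and exact arithmetic. The rates are asymptotic, and we do not bound the number of iterations spent before they take effect.

Section 2 states the assumptions and proves that they are generic. Section 3 contains the convergence theory for predetermined stepsizes. Section 4 treats arbitrary polynomial systems.

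## 2 Preliminaries

We write $\|\cdot\|$ for the Hermitian norm. For a scalar polynomial, it denotes the largest modulus of a coefficient. A sequence $\{u^k\}$ converges to $\bar u$ with *R-order at least* $\varrho>1$ if, for every $\varrho'\in(1,\varrho)$, it holds that $\|u^k-\bar u\|\le\exp(-(\varrho')^k)$ for all large $k$.

In Sections 2 and 3, $d\ge3$, and $\mathcal P$ is the space of polynomial mappings $\Phi:\mathbb C^p\to\mathbb C^p$ of degree at most $d$. For a point $\bar u$ and a matrix $J$ of rank $p-1$, set

$$\mathcal P(\bar u,J)=\{\Phi\in\mathcal P\mid \Phi(\bar u)=0,\ \Phi'(\bar u)=J\}.$$

Let $F$ be the homogeneous part of $\Phi$ of degree $d$, and let

$$\delta=\det\Phi',\qquad \Omega=\{u\mid\delta(u)\ne0\},\qquad N=p(d-1).$$

We use the following assumptions.

- **A1.** There are no nonzero vectors $e^1,\dots,e^{p+1}$ with $F'(e^j)e^{j+1}=0$ for $j=1,\dots,p$.
- **A2.** The polynomial $\delta$ does not vanish identically on any complex affine line, and $\det F'$ does not vanish identically on any two-dimensional subspace.
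- **A3.** For each singular solution $\bar u$ (if any), $\ker\Phi'(\bar u)$ is spanned by a unit vector $\bar v$, and
$$\Phi''(\bar u)[\bar v]^2\notin\operatorname{im}\Phi'(\bar u),\qquad \Phi'''(\bar u)[\bar v]^3\notin\operatorname{im}\Phi'(\bar u).$$
Moreover, $F'(\bar v)$ is nonsingular, and $F(\bar v)\notin\operatorname{im}\Phi'(\tilde u)$ for every singular solution $\tilde u$.

The condition on $\Phi''$ is 2-regularity in the direction $\bar v$. Since $F'(e)e=dF(e)$, A1 implies that $F(e)\ne0$ for $e\ne0$. Hence $\Phi$ is proper (preimages of bounded sets are bounded), and its fibers are finite. Note also that A1 and A2 imply $\det F'\not\equiv0$.

**Proposition 2.1** *In $\mathcal P$, and in each space $\mathcal P(\bar u,J)$, assumptions A1–A3 hold outside a proper algebraic subset.*

**Proof.** We count dimensions. Suppose that each member of an $n$-dimensional algebraic family of points, chains or lines violates an assumption only for $\Phi$ in a set of codimension greater than $n$. Then no member violates it for generic $\Phi$. In the second space we take $\bar u=0$. In both spaces $F$ is unrestricted.

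*Assumption A1.* Given a chain as in A1, let $m\le p$ be the first index with $e^{m+1}\in\operatorname{span}\{e^1,\dots,e^m\}$. Up to scaling of the vectors, such tuples $(e^1,\dots,e^{m+1})$ form a family of dimension $m(p-1)+m-1=mp-1$. Take $e^1,\dots,e^m$ as the first basis vectors. Then $F'(e^j)e^{j+1}=0$ imposes $p$ independent linear conditions on the coefficients of the monomials $u_j^{d-1}u_l$, $l=1,\dots,p$. Since $d\ge3$, these sets of monomials are disjoint for different $j$. The codimension is therefore $mp$.

*Assumption A2.* Regard $\mathbb C[z]$ as a free module over $\mathbb C[s]$, where $s=z^n$, with basis $1,z,\dots,z^{n-1}$. Let $L(n,m)$ consist of the matrices of multiplication by polynomials in $z$ of degree at most $nm$. This is an $(nm+1)$-dimensional space of $n\times n$ matrices with entries of degree at most $m$ in $s$. Its nonzero members satisfy $\det M\not\equiv0$.

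For any matrix polynomial $M_0$, only finitely many $M\in L(n,m)$ satisfy $\det(M_0+M)\equiv0$. Otherwise they would form an unbounded algebraic set, and a limit of normalized elements would be a nonzero member with zero determinant. The same is true for $\det(M_0+sM)\equiv0$. An algebraic set meeting every translate of a subspace $L$ in a finite set has codimension at least $\dim L$. We apply these observations in three cases.

First, affine lines form a family of dimension $2p-2$. For $\Phi\in\mathcal P$, the restriction of $\Phi'$ to a given line is an arbitrary matrix polynomial of degree at most $d-1$. So vanishing of $\delta$ on the line has codimension at least $p(d-1)+1>2p-2$. The same holds in $\mathcal P(0,J)$ if the line misses $0$. Indeed, let $a$ be an affine function vanishing on the line but not at $0$. Adding $a^2$ times an affine mapping adjusts $\Phi(0)$ and $\Phi'(0)$ arbitrarily, without changing $\Phi'$ on the line.

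Second, lines through $0$ form a family of dimension $p-1$. For $\Phi\in\mathcal P(0,J)$, the restriction to such a line is $J+sM(s)$, with $M$ arbitrary of degree at most $d-2$. The codimension is at least $p(d-2)+1>p-1$.

Third, for $p\ge2$, two-dimensional subspaces form a family of dimension $2p-4$. Take the subspace to be the first coordinate plane, and let $\phi(s)=F(s,1,0,\dots,0)$. By Euler's identity, $\det F'$ vanishes on this plane if and only if $\det[\phi',\phi,G]\equiv0$. Here $G$ consists of the last $p-2$ columns of $F'(s,1,0,\dots,0)$. It is arbitrary of degree at most $d-1$, independently of $\phi$.

If $\phi'$ and $\phi$ are linearly dependent for all $s$, then $\phi$ is a scalar polynomial times a constant vector. This has codimension $(p-1)d>2p-4$. Otherwise some two rows of $[\phi',\phi]$ give a nonzero minor, which settles the case $p=2$. For $p\ge3$, vary the other rows of $G$ by elements of $L(p-2,d-1)$. The finiteness argument above gives codimension at least $(p-2)(d-1)+1>2p-4$.

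*Assumption A3.* The value and the Jacobian of $\Phi$ at a given point are arbitrary, provided that in $\mathcal P(0,J)$ this point differs from $0$. Having a singular solution there thus has codimension $p+1>p$. So generically there is no singular solution in $\mathcal P$, and none other than $0$ in $\mathcal P(0,J)$. In the latter space, each remaining requirement of A3 says that a certain nonzero polynomial in the coefficients of $\Phi$ does not vanish. ∎

Random stepsizes will be drawn uniformly from the sector

$$S=\{\alpha\in\mathbb C\mid 0<|\alpha|\le1,\ |\arg\alpha|\le\pi/6\}.$$

For $\alpha\in S$ we have $\operatorname{Re}\alpha\ge\sqrt3|\alpha|/2$. Comparing squared moduli gives

$$\Big|1-\frac\alpha m\Big|\le1-\frac{|\alpha|}{3m}\quad(m\ge1),\qquad |1-\alpha|\le\Big|1-\frac\alpha2\Big|-\frac{|\alpha|}{20}. \tag{2.1}$$

**Lemma 2.1** *For each $n$ there is $c_n>0$ such that, if $P$ is a polynomial of degree at most $n$ and $\alpha$ is uniform on $S$, then $|P(\alpha)|\ge c_n\|P\|$ with probability at least $1/2$.*

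**Proof.** Write $P(\alpha)=a\prod(\alpha-z_i)$, so that $\|P\|\le|a|\prod(1+|z_i|)$. Discs of a small radius depending only on $n$, centered at the $z_i$, cover at most half of $S$. On the rest of $S$, each ratio $|\alpha-z_i|/(1+|z_i|)$ is bounded below by a positive number depending only on $n$. ∎

## 3 Overrelaxation and globalization by predetermined stepsizes

**Algorithm 3.1** Choose $q\in(0,1/2)$ and $u^0\in\mathbb C^p$, and set $k=0$.

1. Select one of the following rules, independently of the past.
   - With probability $q$, draw $\alpha_k$ uniformly from $S$ (a *random step*).
   - With probability $q$, set $\alpha_k=1$.
   - With probability $1-2q$, set $\alpha_k=2$ if $k\ge2$ and $\alpha_{k-1}=\alpha_{k-2}=1$, and set $\alpha_k=1$ otherwise.
2. If $u^k\notin\Omega$, stop (*breakdown*). Otherwise, define $u^{k+1}$ by (1.2).
3. Replace $k$ by $k+1$ and return to Step 1.

The stepsizes depend neither on $\Phi$ nor on the iterates, so they can be generated in advance.

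Let $n_k\in\{0,1,2\}$ be the number of consecutive unit stepsizes immediately preceding iteration $k$, truncated at $2$. This is an irreducible Markov chain with stationary distribution $(1,1-q,1-q)/(3-2q)$. Hence, almost surely, the values $1$ and $2$ occur in $\{\alpha_k\}$ with the asymptotic frequencies

$$\nu_1=\frac{2(1-q)}{3-2q},\qquad \nu_2=\frac{(1-q)(1-2q)}{3-2q}<\nu_1.$$

As $q\to0$, they tend to $2/3$ and $1/3$, the frequencies in the cycle $1,1,2$.

**Theorem 3.1** *Let $d\ge3$, and let $\Phi\in\mathcal P$ satisfy A1–A3.*

*Then for almost every $u^0\in\mathbb C^p$, with probability one, Algorithm 3.1 generates an infinite sequence converging to a solution of (1.1). The R-order is at least $2^{\nu_1}$ if this solution is nonsingular, and at least $2^{\nu_2}$ if it is singular.*

*Moreover, each solution, singular or not, is the limit with positive probability for a nonempty open set of starting points.*

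**Corollary 3.1** *Almost every sequence $\{\alpha_k\}$ produced by Step 1 has the following property. For all $p\ge1$ and $d\ge3$, for almost every $\Phi$ in $\mathcal P$ or in any given $\mathcal P(\bar u,J)$, and for almost every $u^0$, iteration (1.2) is well defined and converges to a solution with the R-orders stated in Theorem 3.1.*

To prove the theorem, we regard $(u^k,n_k)$ as a Markov process, allowing any initial value $n_0$. Let $\mathcal E$ be the event that the algorithm either breaks down or converges to a solution with R-order at least $2^{\nu_2}$. Breakdown will be excluded at the end.

Call a set $A\subset\mathbb C^p$ *favorable* if the probability of $\mathcal E$ is bounded below by a positive constant, uniformly in $u^0\in A$ and $n_0$. Finite unions of favorable sets are favorable. The strong Markov property gives the following rule, which we use throughout.

> Let $B$ be favorable. Suppose that the probability of visiting $B$, or else of $\mathcal E$ occurring, is bounded away from zero uniformly in $u^0\in A$ and $n_0$. Then $A$ is favorable.

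The complement of $\Omega$ is favorable, so only points of $\Omega$ need attention. In every state, a random step and a unit step each have probability at least $q$.

We shall prove that $\mathbb C^p$ is favorable. Below, A1–A3 are in force. The letters $C$ and $c$ denote positive constants that depend only on $\Phi$ and $q$, and may change from line to line. We begin with the local behavior.

**Lemma 3.1** *Let $\bar u$ be a solution, let $M>0$, and let $\|u^0-\bar u\|\le1/(16M)$. Suppose that*

$$\|u+v(u)-\bar u\|\le M\|u-\bar u\|^2 \tag{3.1}$$

*holds at $u=u^k$ for all $k<m$. Then $\|u^k-\bar u\|\le2\|u^0-\bar u\|$ for $k\le m$. Almost surely on the event that (3.1) holds at all iterates, $\{u^k\}$ converges to $\bar u$ with R-order at least $2^{\nu_1}$.*

**Proof.** For $E_k=2M\|u^k-\bar u\|$ we have $E_0\le1/8$ and

$$E_{k+1}\le|1-\alpha_k|E_k+|\alpha_k|E_k^2/2.$$

While $E_k\le1/4$, a random step does not increase $E_k$, by (2.1). A unit step gives $E_{k+1}\le E_k^2/2$, and a double step gives $E_{k+1}\le2E_k$. Every double step with $k\ge1$ immediately follows a unit step. Thus $E_k\le(2E_0)^{2^j}$, where $j$ is the number of unit steps made so far. ∎

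Near a nonsingular solution, (3.1) holds with some $M$. So every nonsingular solution has a favorable neighborhood.

Now let $\bar u$ be a singular solution, with $\bar v$ as in A3. Write

$$z=u-\bar u=x\bar v+y,\qquad v(u)=v_x\bar v+v_y,$$

with $y$ and $v_y$ orthogonal to $\bar v$. A nonsingular linear transformation of the equations does not change $v$. After such a transformation, $\Phi=(f,g)$, where $f$ is scalar and

$$f=x^2+\kappa x^3+O(\|z\|\|y\|+|x|^4),\qquad g=y+bx^2+O(\|z\|\|y\|+|x|^3), \tag{3.2}$$

with $\kappa\ne0$. The equation $g+g'v=0$ gives $y+v_y=O(\|z\|^2+\|z\|\|v\|)$. Hence, for all $u\in\Omega$ near $\bar u$,

$$\|y+v_y\|\le C\|z\|(\|z\|+|v_x|). \tag{3.3}$$

The next lemma adapts the classical analysis of overrelaxation [2, 9] to our stepsizes.

**Lemma 3.2** *For sufficiently small $\gamma>0$, the open set*

$$K=\{u\mid 0<|x|<\gamma^2,\ \|y\|<\gamma|x|\}$$

*is contained in $\Omega$. If $u^0\in K$ and the first step is random, then the iterates stay in $K$, and almost surely converge to $\bar u$ with R-order at least $2^{\nu_2}$. In particular, $K$ is favorable.*

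**Proof.** On $K$, with constants independent of small $\gamma$,

$$f_x=2x+3\kappa x^2+O(\|y\|+|x|^3),\qquad f_y=O(|x|),$$

$$g_x=2bx+O(\|y\|+|x|^2),\qquad g_y=I+O(|x|).$$

The Schur complement $f_x-f_yg_y^{-1}g_x=2x(1+O(\gamma))$ is nonzero, so $K\subset\Omega$. The equation $f+f'v=0$ and (3.3) give $v_x=-x/2+O(\|y\|+|x|^2)$. Substituting this into $g+g'v=0$, and the result back into $f+f'v=0$, we obtain

$$y+v_y=O(|x|\|y\|+|x|^3),\qquad v_x=-\frac x2+\frac\kappa4x^2+O(\|y\|+|x|^3). \tag{3.4}$$

After a step with $\alpha\in S$, which includes $\alpha=1$, the new coordinates satisfy

$$x^+=\Big(1-\frac\alpha2\Big)x+O(\gamma|\alpha||x|),\qquad \|y^+\|\le\big(|1-\alpha|+C\gamma^2|\alpha|\big)\gamma|x|.$$

By (2.1), for small $\gamma$ the new point lies in $K$, and $|x^+|\le|x|$.

A unit step multiplies $|x|$ by a factor between $1/3$ and $2/3$. By (3.4), two consecutive unit steps in $K$ therefore produce a point with $y=O(|x|^3)$. A double step from this point gives

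$$x^+=\frac\kappa2x^2+O(|x|^3),\qquad y^+=O(|x|^3).$$

For small $\gamma$, this point is again in $K$, and $|\kappa x^+|\le|\kappa x|^2$.

If the first step is random, then every double step follows two unit steps made in $K$. So the iterates remain in $K$, and the quantity $|\kappa x|<1$ never increases. Each double step replaces it by at most its square. ∎

We fix such a $\gamma$ for each singular solution. Let $h$ be the product of $\delta$ and of the polynomials $f$ in (3.2) for all singular solutions. Set $\Omega_0=\{u\mid h(u)\ne0\}$.

**Lemma 3.3** *Every compact subset of $\Omega_0$ is favorable. If every solution has a favorable neighborhood, then every compact subset of $\Omega$ is favorable.*

**Proof.** Let $u\in\Omega$ with $\Phi(u)\ne0$. Since the fibers of $\Phi$ are finite, the set $\Gamma=\{(\tilde u,s)\mid\Phi(\tilde u)=s\Phi(u)\}$ is an algebraic curve. It is smooth wherever $\tilde u\in\Omega$. On its irreducible component $\Gamma_0$ through $(u,1)$, the polynomial $\delta$ has finitely many zeros.

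Choose $\beta$ with $|\beta|=1$ and $|\arg\beta|<\pi/6$ so that the spiral $\{e^{-\beta t}\mid t>0\}$ avoids the $s$-coordinates of these zeros. Only countably many $\beta$ are excluded. The solution of

$$\dot\xi=\beta v(\xi),\qquad \xi(0)=u,$$

satisfies $\Phi(\xi(t))=e^{-\beta t}\Phi(u)$. It is bounded by properness. The point $(\xi(t),e^{-\beta t})$ stays on $\Gamma_0$, because distinct components of $\Gamma$ meet only at singular points. By the choice of $\beta$, the solution cannot approach the complement of $\Omega$ in finite time. So it exists for all $t\ge0$. Its limit set is connected and consists of solutions of (1.1), hence $\xi(t)$ converges to a solution $\bar u$.

Suppose that $u\in\Omega_0$ and $\bar u$ is singular. Then $f(u)\ne0$, and $g/f$ is constant along the path. By (3.2), $y=O(\|z\|^2)$ along it, so the path enters $K$. Thus, in the setting of either assertion, $\xi(T)$ lies in an open favorable set for some $T>0$.

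By convergence of Euler's method, $n$ steps (1.2) with $\alpha_k=\beta T/n$ lead from $u$ into this set when $n$ is large. This stepsize is interior to $S$. By continuity, the same holds for all starting points near $u$ and all stepsizes near $\beta T/n$. Such $n$ stepsizes are drawn with positive probability, so $u$ has a favorable neighborhood. Solutions in $\Omega$ have favorable neighborhoods by Lemma 3.1. Compactness completes the proof. ∎

We next describe the iteration far from the origin. For nonzero $u\in\Omega$, define

$$e=\frac u{\|u\|},\qquad w=\frac{v(u)+u/d}{\|u\|},\qquad \omega(u)=\|w\|,\qquad \theta(u)=|\det F'(e)|.$$

The definition of $\theta$ also applies outside $\Omega$. A step takes $u$ to

$$u^+=\|u\|\Big(\Big(1-\frac\alpha d\Big)e+\alpha w\Big). \tag{3.5}$$

For $\|u\|\ge1$ we have $\Phi'(u)=\|u\|^{d-1}(F'(e)+O(1/\|u\|))$. Euler's identity gives

$$\Phi'(u)\big(v(u)+u/d\big)=\Phi'(u)u/d-\Phi(u)=O(\|u\|^{d-1}).$$

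Therefore,

$$\|F'(e)w\|\le\frac{C(1+\omega)}{\|u\|}. \tag{3.6}$$

The least singular value of $F'(e)$ is at least $c\theta$. Consequently, if $\theta\|u\|$ exceeds a suitable constant, then $u\in\Omega$ and

$$\omega\le\frac C{\theta\|u\|}. \tag{3.7}$$

We measure the distance between complex directions by

$$\angle(a,b)=\min_{|\lambda|=1}\big\|a/\|a\|-\lambda b/\|b\|\big\|.$$

The function $\theta$ is Lipschitz with respect to this distance.

Let $\bar\omega=1/(24d)$. For all $\alpha\in S\cup\{2\}$ we have $1/3\le|1-\alpha/d|\le1-|\alpha|/(3d)$. So if $\omega(u)\le\bar\omega$, then (3.5) yields

$$\frac{\|u\|}4\le\|u^+\|\le\Big(1-\frac{|\alpha|}{4d}\Big)\|u\|,\qquad \angle(u^+,u)\le6|\alpha|\omega(u). \tag{3.8}$$

Consider a run of consecutive iterates with $\|u^k\|\ge R$ and $\omega(u^k)\le\bar\omega$. It is almost surely finite, since $\sum|\alpha_k|=\infty$. For $s>0$, (3.8) gives

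$$\|u^{k+1}\|^{-s}-\|u^k\|^{-s}\ge \frac{s|\alpha_k|}{4d}\|u^k\|^{-s}.$$

Summing over the run, we get

$$\sum_k|\alpha_k|\|u^k\|^{-s}\le\frac{4d}s\Big(\frac4R\Big)^s. \tag{3.9}$$

**Lemma 3.4** *There is a constant $C_0\ge1$ with the following property. Let $0<\tau\le1$, $\theta(u^0)\ge\tau$, and $\|u^0\|\ge R\ge C_0/\tau^2$. Then, almost surely, there is a first index $m$ with $\|u^m\|<R$. Moreover,*

$$\omega(u^k)\le\frac C{\tau\|u^k\|}\le\bar\omega\quad(k<m),\qquad \angle(u^k,u^0)\le\frac C{\tau R}\quad(k\le m).$$

**Proof.** Suppose that $\theta(u^j)\ge\tau/2$ and $\|u^j\|\ge R$ for all $j\le k$. For large $C_0$, (3.7) gives the first estimate at these points. By (3.8), and by (3.9) with $s=1$,

$$\angle(u^{k+1},u^0)\le \frac{C}{\tau R}\le \frac{C\tau}{C_0}.$$

For large $C_0$, this implies $\theta(u^{k+1})\ge\tau/2$. The assertion follows by induction. ∎

We can now deal with a full neighborhood of a singular solution, including the points at which the Newton step is very long.

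**Lemma 3.5** *Every solution has a favorable neighborhood. Furthermore, for every $R\ge1$, the sets*

$$A_R=\{u\in\Omega\mid\|u\|\le R,\ 1/R\le\|v(u)\|\le R\},$$

$$T_R=\{u\in\Omega\mid R\le\|u\|\le4R,\ \omega(u)\le\bar\omega\}$$

*are favorable.*

**Proof.** Let $\bar u$ be a singular solution. By A3, $\theta(\bar v)>0$, and the leading homogeneous part of $h$ does not vanish at $\bar v$. Hence, for small $\eta>0$ and large $R_1$, the compact set

$$\{u\mid\angle(u,\bar v)\le2\eta,\ R_1/4\le\|u\|\le R_1\}$$

lies in $\Omega_0$, and is favorable by Lemma 3.3. If $R_1$ is large enough, Lemma 3.4 and (3.8) show that this set is almost surely visited from every point of

$$V=\{u\mid\angle(u,\bar v)\le\eta,\ \|u\|\ge R_1\}.$$

So $V$ is favorable.

We claim that, for large $M$ and small $\rho$, the points $u\in\Omega$ that satisfy $\|z\|\le\rho$ and violate (3.1) form a favorable set.

Suppose first that $\|v\|\le\gamma^2/2$. For $z^+=z+v$ we have $\|z^+\|>M\|z\|^2$. By (3.3),

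$$\|y^+\|\le C\|z\|(2\|z\|+|x^+|)\le C(2/M+\rho)\|z^+\|.$$

Also $|x^+|\le\rho+\gamma^2/2$. For large $M$ and small $\rho$, a unit step therefore lands in $K$.

Suppose next that $\|v\|>\gamma^2/2$. For small $\rho$, (3.3) gives $|v_x|\ge\gamma^2/4$ and $\|v_y\|\le C\rho|v_x|$. There is $R_2$, independent of small $\rho$, such that a unit step lands in $V$ whenever $|v_x|\ge R_2$.

It remains to consider $\gamma^2/4\le|v_x|\le R_2$. The coefficients of the polynomial $\alpha\mapsto h(u+\alpha v)$ then differ by $O(\rho)$ from those of $\alpha\mapsto h(\bar u+\alpha v_x\bar v)$. The leading coefficient of the latter is bounded away from zero. By Lemma 2.1, for small $\rho$ a random step lands in a fixed compact subset of $\Omega_0$ with probability at least $1/2$. This proves the claim.

Now let $\|u^0-\bar u\|\le\min\{\rho/2,1/(16M)\}$. By Lemma 3.1, almost surely either $\mathcal E$ occurs, or the first iterate violating (3.1) belongs to the set in the claim. Thus $\bar u$ has a favorable neighborhood. By Lemma 3.3, all compact subsets of $\Omega$ are then favorable.

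By A2 and compactness, the norm of the polynomial $\alpha\mapsto\delta(u+\alpha v)$ is bounded away from zero over all pairs $(u,v)$ with $\|u\|\le R$ and $1/R\le\|v\|\le R$. By Lemma 2.1, a random step from $A_R$ lands in a fixed compact subset of $\Omega$ with probability at least $1/2$. So $A_R$ is favorable. Finally, $T_R\subset A_{R'}$ for some $R'$. ∎

The remaining task is to bring the iterates back from infinity. When $\omega$ is neither very small nor very large, one random step is likely to produce a direction to which Lemma 3.4 applies.

**Lemma 3.6** *Let $u\in\Omega$ have sufficiently large norm, and let $\omega=\omega(u)\ge\|u\|^{-1/2}$. Then, with probability at least $1/2$, a random step gives*

$$\|u^+\|\ge c\|u\|,\qquad \theta(u^+)\ge c\min\{\omega,1/\omega\}^N.$$

**Proof.** Let $\mu=\min_{\|e\|=1}\|F'(e)e\|>0$, and let $\hat w=w/\omega$. By (3.6), for large $\|u\|$ the pair $(e,\hat w)$ belongs to the compact set of pairs of unit vectors with $\|F'(e)\hat w\|\le\mu/2$. Every such pair is linearly independent.

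By compactness, $\|se+t\hat w\|\ge c|s|$ for all $s,t\in\mathbb C$. Together with (3.5), this gives the first estimate. By compactness and A2, the binary form $B(s,t)=\det F'(se+t\hat w)$, of degree $N$, has norm at least $c$.

The form $B(s,\omega t)$ has norm at least $c\min\{1,\omega\}^N$. The substitution $(s,t)=(1-\alpha/d,\alpha)$ is a linear isomorphism from binary forms of degree $N$ to polynomials in $\alpha$ of degree at most $N$. By (3.5) and Lemma 2.1, with probability at least $1/2$,

$$\big|\det F'(u^+/\|u\|)\big|\ge c\min\{1,\omega\}^N.$$

Since $\|u^+\|\le(1+\omega)\|u\|$, the second estimate follows. ∎

When $\omega$ is very large, the next iterate has nearly the direction of $w$, which is nearly in $\ker F'(e)$. Assumption A1 forbids long chains of such moves. To use it, we must show that the direction is likely to change little between two such moves, however many iterations separate them.

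**Lemma 3.7** *The set $\{u\mid\|u\|\ge R\}$ is favorable for some $R$.*

**Proof.** By A1 and compactness, there is $\eta>0$ such that no unit vectors $e^1,\dots,e^{p+1}$ satisfy

$$\|F'(e^j)e^{j+1}\|\le\eta,\qquad j=1,\dots,p. \tag{3.10}$$

We shall choose a small $\varepsilon\in(0,\bar\omega]$, and then a large $R$ depending on $\varepsilon$.

*Intermediate values of $\omega$.* Let

$$W=\{u\in\Omega\mid\|u\|\ge R,\ \varepsilon<\omega(u)\le1/\varepsilon\}.$$

By Lemma 3.6, from $u\in W$ we reach a point with $\theta\ge\tau=c\varepsilon^N$ and norm at least $cR$, with probability at least $q/2$. Take $R$ so large that $cR\ge R'=C_0/\tau^2$. By Lemma 3.4 and (3.8), the process then visits $T_{R'}$. Hence $W$ is favorable, and so is

$$G=W\cup T_R\cup(\mathbb C^p\setminus\Omega).$$

*Small values of $\omega$.* Let $\|u^0\|\ge R$, and write $\omega_k=\omega(u^k)$. Let $m$ be the first index at which $u^m\notin\Omega$, or $\|u^m\|<R$, or $\omega_m>\varepsilon$. By (3.8), $m$ is almost surely finite, and the norms decrease up to time $m$. Set $s=1/(2N+1)$. We claim that

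$$\mathbb E\sum_{k<m}|\alpha_k|\omega_k\le C(\varepsilon+R^{-s}). \tag{3.11}$$

By (3.9), the terms with $\omega_k\le\|u^k\|^{-s}$ contribute at most $CR^{-s}$. For $\lambda\in\{\varepsilon/2,\varepsilon/4,\dots\}$, call $k<m$ a *$\lambda$-index* if

$$\omega_k>\|u^k\|^{-s},\qquad \lambda<\omega_k\le2\lambda.$$

At such an index, $\|u^k\|>R_\lambda=(2\lambda)^{-(2N+1)}$. By Lemma 3.6, with conditional probability at least $q/2$ we have $\theta(u^{k+1})\ge\tau_\lambda=c\lambda^N$.

In that case, $k$ is the last $\lambda$-index. To see this, note that $R_\lambda\ge C_0/\tau_\lambda^2$ when $\varepsilon$ is small. By Lemma 3.4, as long as the subsequent iterates have norm at least $R_\lambda$, they satisfy

$$\omega\le\frac C{\tau_\lambda R_\lambda}\le C\lambda^{N+1}<\lambda.$$

Once the norm falls below $R_\lambda$, it stays below $R_\lambda$ up to time $m$. In neither situation can another $\lambda$-index occur.

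The successive $\lambda$-indices are stopping times, so their expected number is at most $2/q$. Each contributes at most $4\lambda$ to the sum. Summation over $\lambda$ proves (3.11).

By (3.8) and Markov's inequality, with probability at least $1/2$,

$$\angle(u^m,u^0)\le C(\varepsilon+R^{-s}). \tag{3.12}$$

*Large values of $\omega$.* If $\|u^m\|<R$, then $u^{m-1}\in T_R$. So, unless $G$ has been visited by time $m$, we have $\|u^m\|\ge R$ and $\omega_m>1/\varepsilon$.

With conditional probability at least $q$, the next step is a unit step. By (3.5), it gives $\|u^{m+1}\|\ge R$ and $\angle(u^{m+1},w)\le2\varepsilon$, where $w$ is evaluated at $u^m$. Combining this with (3.6) and (3.12), we obtain

$$\Big\|F'\Big(\frac{u^0}{\|u^0\|}\Big)\frac{u^{m+1}}{\|u^{m+1}\|}\Big\|\le C(\varepsilon+R^{-s})\le\eta, \tag{3.13}$$

for a suitable choice of $\varepsilon$ and $R$.

Thus, from every point of norm at least $R$, one of two things happens with probability at least $q/2$. Either the process visits $G$, or it reaches, at a stopping time, another point of norm at least $R$ satisfying (3.13). By the choice of $\eta$ in (3.10), the second alternative cannot occur $p$ times in succession. Hence $G$ is visited with probability at least $(q/2)^p$. ∎

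**Proof of Theorem 3.1.** Take $R$ from Lemma 3.7, and let $U$ be a union of favorable open neighborhoods of the finitely many solutions. Consider $u\in\Omega\setminus U$ with $\|u\|\le R$. For such points, $\|v(u)\|\ge\|\Phi(u)\|/\|\Phi'(u)\|$ is bounded away from zero. If $\|v(u)\|\le2R$, then $u$ belongs to a fixed set $A_{R'}$. Otherwise, a unit step leads to a point of norm at least $R$. By Lemmas 3.5 and 3.7, $\mathbb C^p$ is favorable.

The event $\mathcal E$ is unaffected by discarding finitely many completed iterations. Its conditional probability given the first $k$ iterations is therefore bounded away from zero, uniformly in $k$. By Lévy's zero–one law [19], this conditional probability converges almost surely to the indicator of $\mathcal E$. So $\mathcal E$ has probability one for every $u^0$.

We now exclude breakdown. Fix $\alpha\in S\cup\{2\}$, and let $\mathcal N_\alpha(u)=u+\alpha v(u)$. As $t\to\infty$,

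$$\mathcal N_\alpha(tu)/t\to(1-\alpha/d)u$$

locally uniformly on $\{u\mid\det F'(u)\ne0\}$. The derivatives converge as well, and $\alpha\ne d$. So the holomorphic function $\det\mathcal N_\alpha'$ does not vanish identically on the connected set $\Omega$. It follows that preimages of null sets under $\mathcal N_\alpha$ are null.

For each fixed sequence of stepsizes, breakdown thus occurs only for a null set of starting points. By Fubini's theorem, it has probability zero for almost every $u^0$.

If the limit is nonsingular, Lemma 3.1 applied to a tail of the sequence gives the R-order $2^{\nu_1}$. The last assertion of the theorem follows from Lemmas 3.1 and 3.2. ∎

**Proof of Corollary 3.1.** For fixed $p$ and $d$, apply Proposition 2.1, Theorem 3.1 and Fubini's theorem to $\mathcal P$ and to one space $\mathcal P(\bar u,J)$. The other spaces $\mathcal P(\bar u,J)$ are obtained from this one by affine changes of variables and linear changes of equations, under which (1.2) is invariant. Finally, there are only countably many pairs $(p,d)$. ∎

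**Remark 3.1** The proof does not cover quadratic systems, for which A1 fails when $p\ge2$, because then $F'(e)w=F'(w)e$. Nor does it cover equations of unequal degrees, solutions of higher corank, or purely real stepsizes. We do not know whether Corollary 3.1 has analogues in these cases.

## 4 A randomized linesearch for arbitrary polynomial systems

In this section, $\Phi:\mathbb C^p\to\mathbb C^p$ is any polynomial mapping with $\delta\not\equiv0$. Its solutions may be nonisolated and arbitrarily degenerate.

The following algorithm backtracks on the modulus of the stepsize, and chooses its argument at random. The distribution of the argument is biased just enough to give an Armijo-type decrease in the mean.

**Algorithm 4.1** Choose $u^0\in\Omega$, and set $k=0$.

1. If $\Phi(u^k)=0$, stop. Otherwise, compute $v^k=v(u^k)$.
2. Draw $\alpha$ uniformly from the interval $[1-\min\{1,\|\Phi(u^k)\|\},\,1]$. If $\|\Phi(u^k+\alpha v^k)\|\le\|\Phi(u^k)\|/2$, set $\alpha_k=\alpha$ and go to Step 4.
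3. Expand $\Phi(u^k+\alpha v^k)=\sum_{j\ge0}c_j\alpha^j$ as a polynomial in $\alpha$. Let $r_k$ be the largest $r\in\{1/4,1/8,\dots\}$ such that
$$\sum_{j\ge2}\|c_j\|r^j\le r\|\Phi(u^k)\|. \tag{4.1}$$
Draw $\alpha_k$ from the circle $|\alpha|=r_k$, with density $1+4\operatorname{Re}\alpha$ relative to the uniform distribution.
4. Set $u^{k+1}=u^k+\alpha_kv^k$, replace $k$ by $k+1$, and return to Step 1.

The analysis uses a discrete version of the classical fact that holomorphic martingales avoid zero sets of holomorphic functions (cf. [3, 6]). If the residual stalled, the accumulated bias would be too small to destroy this property.

**Theorem 4.1** *Let $\Phi:\mathbb C^p\to\mathbb C^p$ be a polynomial mapping with $\det\Phi'\not\equiv0$.*

*Then there is a nonzero polynomial $\psi$ such that for every $u^0\in\Omega$ with $\psi(u^0)\ne0$, with probability one, Algorithm 4.1 is well defined and either stops at a solution or generates a sequence with $\Phi(u^k)\to0$. If $\Phi$ is proper, this holds for every $u^0\in\Omega$.*

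*Moreover, if an accumulation point is a nonsingular solution, then the whole sequence converges to it Q-quadratically.*

**Proof.** We first choose a nonzero polynomial $\psi$ with the following properties, for every $n\ge1$:

(a) $\psi$ is bounded on $\{u\mid\|\Phi(u)\|\le n\}$;

(b) $u$ and $1/\delta(u)$ are bounded on $\{u\in\Omega\mid\|\Phi(u)\|\le n,\ |\psi(u)|\ge1/n\}$.

If $\Phi$ is proper, take $\psi=\delta$. In general, the components of $\Phi$ are algebraically independent, since $\delta\not\equiv0$. So each of $u_1,\dots,u_p,1/\delta$ satisfies an algebraic equation whose coefficients are polynomials in $\Phi$. Let $\psi$ be the product of the leading coefficients. Then (a) is clear, and (b) follows from the usual bound on roots in terms of coefficients.

The stepsizes have nonatomic distributions. Hence, almost surely, $\delta\psi\ne0$ at all iterates, and the algorithm is well defined.

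Let $\varphi_k=\|\Phi(u^k)\|^2$, and consider Step 3. Denote by $\mathbb E_0$ the expectation under the uniform distribution on the circle. Since $c_0=-c_1=\Phi(u^k)$, orthogonality of the powers of $\alpha$ and (4.1) give

$$\mathbb E_0\varphi_{k+1}=\sum_j\|c_j\|^2r_k^{2j}\le(1+2r_k^2)\varphi_k,$$

$$\mathbb E_0[\varphi_{k+1}\operatorname{Re}\alpha]=\sum_j\operatorname{Re}\langle c_j,c_{j+1}\rangle r_k^{2j+2}\le(-r_k^2+r_k^3)\varphi_k.$$

As $r_k\le1/4$, the conditional mean of $\varphi_{k+1}$ under the actual distribution is at most

$$(1-2r_k^2+4r_k^3)\varphi_k\le(1-r_k^2)\varphi_k. \tag{4.2}$$

Acceptance at Step 2 gives $\varphi_{k+1}\le\varphi_k/4$. So $\{\varphi_k\}$, continued by zeros after termination, is a nonnegative supermartingale. It converges almost surely. By (4.2), the sum of $r_k^2\varphi_k$ over the executions of Step 3 is almost surely finite.

Consequently, up to a null set, the event $\lim\varphi_k>0$ is contained in the union over integers $m,n$ of the following events: Step 3 is executed for all $k\ge m$, and

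$$\sum_{k\ge m}r_k^2\le n,\qquad 1/n\le\varphi_k\le n\quad(k\ge m). \tag{4.3}$$

It suffices to show that (4.3) has probability zero for the process that starts from a given $u^m$, with $\delta(u^m)\psi(u^m)\ne0$, and always skips Step 2.

Observe that (4.3) implies $\psi(u^k)\to0$. Otherwise, by (b), the points $u^k$, the directions $v^k$ and the coefficients $c_j$ would be bounded along a subsequence. By (4.1), $r_k$ would then be bounded away from zero along it.

Let $T$ be the first $k\ge m$ at which $\varphi_k\notin[1/n,n]$ or $\sum_{j=m}^kr_j^2>n$. This is a stopping time, since $r_k$ is determined by $u^k$. Condition (4.3) means that $T=\infty$.

Let $\mathbb P_0$ be the law of the process in which all stepsizes are uniform on their circles. The function $\log|\psi|$ is subharmonic on complex lines, so $\log|\psi(u^{\min\{k,T\}})|$ is a $\mathbb P_0$-submartingale. It is bounded above by (a), because (4.1) allows $\|\Phi\|$ to grow by a factor of at most $3/2$ in one step. Hence it converges $\mathbb P_0$-almost surely to a finite limit. By the observation above, $\mathbb P_0(T=\infty)=0$.

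Up to time $k$, the actual law $\mathbb P$ of the stopped process has the density

$$Z_k=\prod_{m\le j<\min\{k,T\}}(1+4\operatorname{Re}\alpha_j)$$

with respect to $\mathbb P_0$. The square of each factor has conditional $\mathbb P_0$-mean $1+8r_j^2$. Thus $Z_k^2/\prod(1+8r_j^2)$, with the product over the same indices, is a martingale with mean one. Since these $r_j^2$ sum to at most $n$, we get $\mathbb E_0Z_k^2\le e^{8n}$. By the Cauchy–Schwarz inequality,

$$\mathbb P(T>k)\le e^{4n}\,\mathbb P_0(T>k)^{1/2}\to0.$$

So (4.3) has probability zero, and $\varphi_k\to0$ almost surely.

Finally, near a nonsingular solution $\bar u$, the trial stepsize at Step 2 is $1+O(\|u^k-\bar u\|)$. It gives an error of order $\|u^k-\bar u\|^2$, and is therefore accepted. This proves the last assertion. ∎
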